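# How Much of an Unauthorized Update Can Be Fused? Stability Thresholds in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the federated learning algorithm FedUMF, an unselected client trains anyway. If it is selected in the next round, it adds $\alpha$ times its stored update to the global model before taking $K$ local steps. We ask how large $\alpha$ can be before this breaks convergence on smooth, strongly convex losses with a common minimizer, where FedAvg always converges. Under arbitrary client selection, the threshold is $(2\pi-2+o(1))/\ln K$. With one uniformly random client per round, it is still of order $1/\ln K$, and above it the iterates can diverge exponentially with probability one. With two or more uniformly random clients per round, the dependence on $K$ disappears: every $\alpha\le 1/16$ is safe. The convergence results allow the full local step size $1/L$ and extend, with an error floor, to heterogeneous losses.

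**Keywords:** federated learning; model fusion; stale updates; stability threshold

**MSC:** 68W40; 90C25; 68Q25

## 1. Introduction

Federated learning (FL) saves communication by letting clients take many local steps and by authorizing only some of them to upload in each round [1]. Li, Chen and Yu [2] proposed FedUMF to put the unauthorized clients to work. Their stored updates are reused one round later, with a fusion coefficient $\alpha\in(0,1]$. The analysis in [2] covers one local step with small step sizes, and the experiments favor $\alpha=1$.

Fusion moves the starting point of local training along a direction computed at an older model. With many local steps, this move can be long. We ask: *how much of the stored update can be fused without destroying a convergence that FedAvg would have had?*

To isolate the effect of fusion, we use exact gradients and step size at most $1/L$. For given $K$, number $M$ of selected clients, and selection rule, we call $\alpha$ **safe** if FedUMF converges to the minimizer on all $L$-smooth, strongly convex losses that share a minimizer. For random selection, convergence is meant almost surely. FedAvg, the case $\alpha=0$, is always safe.

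Our contributions are the following.

1. Under arbitrary selection, the threshold between safe and unsafe coefficients is $(2\pi-2+o(1))/\ln K$ for every $M$ (Corollary 1). The constant comes from a shortest-path problem around a ball.
2. Under uniform selection with $M\ge2$, every $\alpha\le1/16$ is safe for all $K$ (Theorem 2).
3. Under uniform selection with $M=1$, the threshold is $\Theta(1/\ln K)$ (Theorems 1 and 4). A second random client therefore changes the order of the answer.
4. Every $\alpha>2/3$ is unsafe under arbitrary selection, for every $K$ including $K=1$ (Theorem 3).

Section 2 reviews earlier work, and Section 3 states the algorithm. Section 4 proves convergence, Section 5 gives the counterexamples, and Section 6 concludes.

## 2. Related Works

Stored client updates are used by SCAFFOLD [3], FedVARP [4] and FedStale [5], whose guarantees take local step sizes of order at most $1/(LK)$. Fusion also resembles server extrapolation. Khaled et al. [6] analyze a server learning rate $1+\alpha$, for identical clients with stochastic gradients, under the condition $\eta L(1+\alpha K)\le1/4$. At $\eta\asymp1/L$, this allows $\alpha=O(1/K)$. Ref. [7] characterizes the mean-square stability of outer Nesterov momentum on random quadratics, and [8] treats plain local SGD with a common minimizer. We know of no earlier guarantee or counterexample for FedUMF with $K>1$.

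Several of our tools are borrowed. Lemma 1 is a discrete form of Brezis's estimate of $\int t\|\dot x\|^2dt$ for convex gradient flows [9], obtained from the two-gradient descent inequality used in [10]. We claim no novelty for it; see [11] for path lengths of gradient descent. Lemma 6 uses the interpolation idea of [12] and rotationally symmetric cycles, as [13] does for the heavy-ball method. The new ingredients are a sharp comparison of the two trajectories that one client runs, the use of sampling variance as a stabilizer, and the constructions showing that the resulting bounds are tight.

## 3. The FedUMF Algorithm

### 3.1. The FL Model and FedAvg

There are $n$ clients with losses $\ell_i:\mathbb R^d\to\mathbb R$, and $\theta^*$ minimizes their average. Local training is the map
$$T_i=(I-\eta\nabla\ell_i)^K .$$
In round $t$, a set $S_t$ of $M$ clients is selected. *Arbitrary selection* allows every sequence of sets. *Uniform selection* draws them independently and uniformly. FedAvg sets $\theta_{t+1}=\frac1M\sum_{i\in S_t}T_i\theta_t$.

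### 3.2. Algorithm Description

Let $\chi_i^t=1$ if $t\ge2$ and $i\notin S_{t-1}$, and let $\chi_i^t=0$ otherwise. Put $\theta_0=\theta_1$. With a constant step size and exact gradients, Algorithm 1 of [2] reads
$$
u_i^{t}=T_i\theta_{t},\qquad y_i^t=\theta_t+\alpha\chi_i^t(u_i^{t-1}-\theta_{t-1}),\qquad v_i^t=T_iy_i^t,\qquad \theta_{t+1}=\frac1M\sum_{i\in S_t}v_i^t .
$$
For $i\notin S_t$, the points $y_i^t$ and $v_i^t$ appear only in the analysis.

## 4. Analysis of Convergence

### 4.1. Assumptions and Basic Estimates

**Assumption 1.** *Every $\ell_i$ is $L$-smooth, and $0<\eta\le1/L$.*

**Assumption 2.** *Every $\ell_i$ is $\mu$-strongly convex, with $\mu>0$.*

Translate so that $\theta^*=0$. Heterogeneity is measured by $\Gamma=\max_i(\ell_i(0)-\min\ell_i)$, which vanishes exactly when the minimizer is common. Write
$$
\gamma=4K\eta\Gamma,\qquad \rho=1-(1-\eta\mu)^K,\qquad \beta=\frac{\alpha}{1-\alpha},\qquad h_K=\sum_{k=1}^K\frac1{2k-1},\qquad H_K=\frac{h_K}{1-h_K/(2K)} .
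$$
In this section $\alpha<1$. Both $h_K$ and $H_K$ equal $\frac12\ln K+O(1)$, and $h_K\le K$. The progress of a local run is measured by
$$\delta_i(x)=\|x\|^2-\|T_ix\|^2+\gamma .$$
We drop $i$ when only one client is involved.

**Lemma 1.** *Let $x_0,\dots,x_K$ be a local run. Put $d_k=x_{k-1}-x_k$, $P=\sum_k\|d_k\|$ and $W=\sum_k(2k-1)\|d_k\|^2$. Then*
$$W\le2\delta(x_0),\qquad P^2\le H_K\delta(x_0),\qquad \rho\|x_0\|^2\le\delta(x_0).\tag{1}$$
*For all points $a,x,\theta$ and all $0\le j\le k\le K$,*
$$\|x_k-Ta\|^2\le\|x_j-Ta\|^2+\tfrac kK\delta(a),\tag{2}$$
$$\|Tx-\theta\|\le\|x-\theta\|+2\sqrt{\|\theta-Ta\|^2+\delta(a)} .\tag{3}$$

**Proof.** The function $F=\eta(\ell_i-\min\ell_i)$ is convex and 1-smooth, so [14, Theorem 2.1.5]
$$F(z)\ge F(x)+\langle\nabla F(x),z-x\rangle+\tfrac12\|\nabla F(z)-\nabla F(x)\|^2 .\tag{4}$$
Put $d_{K+1}=\nabla F(x_K)$. Taking $(x,z)=(x_k,x_{k-1})$ gives $F(x_{k-1})-F(x_k)\ge\frac12(\|d_k\|^2+\|d_{k+1}\|^2)$. Summing twice yields
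$$2\sum_{k=1}^KF(x_{k-1})\ge W+2KF(x_K).$$
Let $e=\nabla F(0)$, so that $\|e\|^2\le2F(0)\le 2\eta\Gamma$. Taking $(x,z)=(x_{k-1},0)$ in (4) gives
$$\|x_{k-1}\|^2-\|x_k\|^2\ge2F(x_{k-1})-2F(0)-2\langle d_k,e\rangle+\|e\|^2 .$$
Sum over $k$, and use $2P\|e\|\le P^2/(2K)+2K\|e\|^2$ and the Cauchy–Schwarz bound $P^2\le h_KW$. We obtain
$$\delta(x_0)\ge\Big(1-\frac{h_K}{2K}\Big)W+2KF(x_K).\tag{5}$$
This proves the first two claims in (1).

Strong convexity and $F(x_k)\le F(x_{k-1})-\frac12\|d_k\|^2$ give, for every $z$,
$$\|x_k-z\|^2\le(1-\eta\mu)\|x_{k-1}-z\|^2+2F(z).$$
Iterating with $z=0$ proves the last claim in (1). Iterating with $z=Ta$ proves (2), because $2KF(Ta)\le\delta(a)$ by (5). Finally, (2) gives $\|Tx-Ta\|\le\|x-\theta\|+\sqrt{\|\theta-Ta\|^2+\delta(a)}$, which implies (3). □

**Lemma 2.** *If $y=b+\alpha(u-a)$, then*
$$
\begin{aligned}
\|y\|^2-\|b\|^2+\alpha(\|a\|^2-\|u\|^2)&=\alpha(\|a-b\|^2-\|u-b\|^2)+\alpha^2\|u-a\|^2\\
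&=\beta(\|a-b\|^2-\|u-y\|^2).
\end{aligned}\tag{6}
$$
*The first equality also holds for $\alpha=1$.*

**Proof.** Each expression expands to $2\alpha\langle u-a,b-a\rangle-\alpha(1-\alpha)\|u-a\|^2$. □

Define
$$E_i^t=\delta_i(y_i^t)+\chi_i^t\big(\beta\|u_i^{t-1}-y_i^t\|^2+\alpha\delta_i(\theta_{t-1})\big).$$
By (6) and (1),
$$\|v_i^t\|^2\le\|\theta_t\|^2+\beta\|\theta_t-\theta_{t-1}\|^2-E_i^t+2\gamma,\qquad E_i^t\ge\rho\|v_i^t\|^2-\gamma .\tag{7}$$
It remains to show that the dissipated amounts $E_i^t$ pay for the terms $\beta\|\theta_t-\theta_{t-1}\|^2$. The next lemma does the bookkeeping.

**Lemma 3.** *Let $V_t,X_t,D_t\ge0$ and $X_0=0$. Suppose that*
$$V_{t+1}\le V_t+X_{t-1}-D_t+2\gamma,\qquad D_t\ge\rho V_{t+1}-\gamma\qquad(t\ge1),\tag{8}$$
$$X_t\le q_0D_t+q_1D_{t-1}+q_2D_{t-2}+q_3X_{t-1}\qquad(t\ge3),\tag{9}$$
*where $q_j\ge0$ and $\sum_jq_j\le q<1$. Then there are $c,C>0$, depending only on $q$, such that*
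$$V_{\tau+1}\le C(1+c\rho)^{-\tau}(V_1+X_1+X_2)+C\gamma/\rho\qquad(\tau\ge1).$$

**Proof.** Choose $c\le(1-q)/2$ with $(1+c)^3q\le(1+q)/2$. Put $\lambda=1+c\rho$, $\mathcal X=\sum_{t=1}^\tau\lambda^tX_t$ and $\mathcal D=\sum_{t=1}^\tau\lambda^tD_t$. By (9),
$$\mathcal X\le4(X_1+X_2)+\lambda^2(q-q_3)\mathcal D+\lambda q_3\mathcal X .$$
Since $(q-q_3)/(1-\lambda q_3)\le q$, it follows that $\lambda\mathcal X\le C(X_1+X_2)+\frac{1+q}2\mathcal D$. Multiply the first inequality in (8) by $\lambda^t$ and sum:
$$\lambda^\tau V_{\tau+1}\le\lambda V_1+C(X_1+X_2)+c\rho\sum_{t<\tau}\lambda^tV_{t+1}-\frac{1-q}2\mathcal D+2\gamma\sum_{t\le\tau}\lambda^t .$$
By the second inequality in (8), the third and fourth terms together are at most $\gamma\sum_{t\le\tau}\lambda^t$. Divide by $\lambda^\tau$. □

When $\beta\le1$, all points of the first two rounds have squared norm $O(\|\theta_1\|^2+\gamma)$, and the same bound holds for $X_1,X_2$ below. Each application of Lemma 3 therefore yields
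$$\mathbb E\|\theta_{t+1}-\theta^*\|^2\le C(1+c\rho)^{-t}\|\theta_1-\theta^*\|^2+CK\eta\Gamma/\rho .\tag{10}$$

### 4.2. Arbitrary Selection

By (2), the authorized run can hardly move away from the endpoint $u$ of the unauthorized run. To finish far beyond $u$, it must travel around $u$. The following lemma measures the cost of that detour.

**Lemma 4.** *Let a polygonal path of length $P$ join $y$ to $v$, and suppose that no point of it is closer to $u$ than $v$ is. Then*
$$\|v-y\|^2-\|u-y\|^2\le\frac{P^2}{\pi-1}.$$

**Proof.** Take $u=0$ and $r=\|v\|>0$; the case $r=0$ is trivial. With $s=-\langle y,v\rangle/r$, the left side is $r(r+2s)$. Radial projection onto the sphere of radius $r$ does not lengthen the path. Hence the part from any point $x$ to $v$ has length at least $r\angle(x,v)$.

If $s\ge0$, the path travels at least $s$ before it meets the hyperplane $v^\perp$. Therefore
$$P\ge s+\frac{\pi r}2=\frac{(r+2s)+(\pi-1)r}2\ge\sqrt{(\pi-1)r(r+2s)} .$$
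If $s<0$, then $\psi=\angle(y,v)<\pi/2$ and $-s\ge r\cos\psi\ge r(1-2\psi/\pi)$. Thus
$$r(r+2s)\le r^2(4\psi/\pi-1)\le(2r\psi/\pi)^2\le4P^2/\pi^2\le P^2/(\pi-1).\qquad\square$$

**Lemma 5.** *For every $\epsilon\in(0,1)$ there are $\omega\in(0,1)$ and $K_0$ with the following property. If $K\ge K_0$ and $\alpha h_K\le\pi-1-\epsilon$, then for all $a,y$,*
$$\alpha\|Ty-y\|^2\le(1-\omega)\big(\alpha\|Ta-y\|^2+\alpha\delta(a)+\delta(y)\big).$$

**Proof.** Let $u=Ta$ and $v=Ty$. Join the iterates from $y$ into a polygonal path of length $P$, and put $K'=\lfloor\omega K/8\rfloor$. Then $\sum_{k>K'}\frac1{2k-1}\le8/\omega$. By Cauchy–Schwarz and $W\le2\delta(y)$, the part after step $K'$ has length at most $4\sqrt{\delta(y)/\omega}$. Each single edge obeys the same bound. Together with (2) for $k=K'$, this shows that every point $x$ of the path satisfies
$$\|v-u\|\le\|x-u\|+e,\qquad e=\sqrt{\omega\delta(a)/8}+8\sqrt{\delta(y)/\omega}.$$
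So we may extend the path from $v$ toward $u$, by a length at most $e$, until Lemma 4 applies. This gives
$$
\begin{aligned}
\|v-y\|^2-\|u-y\|^2&\le\frac{(P+e)^2}{\pi-1}+2eP\le\Big(\frac1{\pi-1}+\omega\Big)P^2+\frac{4e^2}\omega\\
&\le\Big(\frac1{\pi-1}+\omega\Big)P^2+\delta(a)+\frac{512}{\omega^2}\delta(y).
\end{aligned}
$$
Combine this inequality and $\|v-y\|^2\le P^2$ with weights $1-\omega$ and $\omega$, and use (1):
$$\|v-y\|^2\le(1-\omega)\big(\|u-y\|^2+\delta(a)\big)+\Big[\Big(\frac1{\pi-1}+2\omega\Big)H_K+\frac{512}{\omega^2}\Big]\delta(y).$$
As $K\to\infty$, $\alpha$ times the bracket is at most $(\pi-1-\epsilon)(\frac1{\pi-1}+2\omega)+o(1)$. This is below $1-\omega$ if $\omega$ is small and then $K$ is large. □

**Theorem 1.** *Under Assumptions 1 and 2, the bound (10) holds for every selection sequence in each of the following cases.*

*(a) $q=\beta(1+\alpha)H_K<1$. The constants $c,C$ depend only on $q$.*

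*(b) $\alpha\le(\pi-1-\epsilon)/h_K$ and $K\ge K_0(\epsilon)$, where $\epsilon\in(0,1)$. The constants depend only on $\epsilon$.*

**Proof.** Put
$$V_t=\|\theta_t\|^2,\qquad X_t=\beta\|\theta_{t+1}-\theta_t\|^2,\qquad D_t=\frac1M\sum_{i\in S_t}\big(E_i^t+\|v_i^t-\theta_{t+1}\|^2\big).$$
Averaging (7) over $S_t$ gives (8). By Jensen's inequality, $X_t\le\frac\beta M\sum_{i\in S_t}\|v_i^t-\theta_t\|^2$. We verify (9).

(a) By (1) and Cauchy–Schwarz,
$$\|v_i^t-\theta_t\|^2\le H_K\Big(\sqrt{\delta_i(y_i^t)}+\alpha\chi_i^t\sqrt{\delta_i(\theta_{t-1})}\Big)^2\le(1+\alpha)H_KE_i^t .$$
Hence $X_t\le qD_t$.

(b) Suppose first that $\chi_i^t=1$. Lemma 5 gives $\alpha\|v_i^t-y_i^t\|^2\le(1-\omega)E_i^t$. Moreover,
$$y_i^t-\theta_t=\beta\big[(\theta_t-\theta_{t-1})-(y_i^t-u_i^{t-1})\big].$$
With $A=\sqrt{(1-\omega)/(1-\alpha)}+\beta$, these imply
$$\sqrt\beta\,\|v_i^t-\theta_t\|\le A\sqrt{E_i^t}+\beta\sqrt{X_{t-1}} .$$
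For large $K$ we have $A+\beta\le1$, so $\beta\|v_i^t-\theta_t\|^2\le AE_i^t+\beta X_{t-1}$.

If $\chi_i^t=0$ and $t\ge2$, then $i\in S_{t-1}$, and (3) gives $\|v_i^t-\theta_t\|^2\le4(\|\theta_t-v_i^{t-1}\|^2+E_i^{t-1})$. Altogether,
$$X_t\le AD_t+4\beta D_{t-1}+\beta X_{t-1}.$$
The coefficients sum to $A+5\beta$, which tends to $\sqrt{1-\omega}<1$ as $K\to\infty$. Lemma 3 applies. □

**Remark 1.** For $\Gamma=0$ and $\eta=1/L$, the bound (10) halves every $O(1+L/(\mu K))$ rounds, so fusion keeps the full benefit of local steps. Part (a) uses only path lengths and reaches $\alpha\approx2/\ln K$. Comparing the two trajectories gains the factor $\pi-1$, which Section 5 shows to be exact.

### 4.3. Uniform Selection

**Theorem 2.** *Let Assumptions 1 and 2 hold, with uniform selection and $M\ge2$. Suppose that*
$$q=\frac{4\alpha(1+\alpha)^2}{1-\alpha}\cdot\frac{M+1}{M-1}<1 .$$
*Then (10) holds for every $K$, with constants depending only on $q$. In particular, $\alpha\le1/16$ is safe for $M\ge2$, and $\alpha\le1/10$ is safe for $M\ge4$.*

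**Proof.** All $n$ points $v_i^t$ are determined before $S_t$ is drawn. Let $\bar v^t$ be their mean, and let $\sigma_t^2=\frac1n\sum_i\|v_i^t-\bar v^t\|^2$. Given the past, $\theta_{t+1}$ has mean $\bar v^t$ and variance $\kappa\sigma_t^2$, where $\kappa=\frac{n-M}{M(n-1)}\le\frac1M$. Put
$$V_t=\mathbb E\|\theta_t\|^2,\qquad X_t=\beta\,\mathbb E\|\theta_{t+1}-\theta_t\|^2,\qquad D_t=\mathbb E\Big[\frac1n\sum_iE_i^t+(1-\kappa)\sigma_t^2\Big].$$
Averaging (7) over all clients gives (8).

Let $r_{i,t}^2=\|\theta_{t+1}-v_i^t\|^2+\delta_i(y_i^t)$. Then
$$\mathbb E\,\frac1n\sum_ir_{i,t}^2=\mathbb E\Big[(1+\kappa)\sigma_t^2+\frac1n\sum_i\delta_i(y_i^t)\Big]\le\frac{M+1}{M-1}D_t .$$
For $t\ge3$, two applications of (3) give $\|u_i^{t-1}-\theta_{t-1}\|\le2r_{i,t-2}$ and
$$\|v_i^t-\theta_t\|\le\|y_i^t-\theta_t\|+2r_{i,t-1}\le2\alpha r_{i,t-2}+2r_{i,t-1}.$$
By Jensen's inequality and Cauchy–Schwarz,
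$$X_t\le\beta\,\mathbb E\,\frac1n\sum_i\|v_i^t-\theta_t\|^2\le4\beta(1+\alpha)\frac{M+1}{M-1}\,(D_{t-1}+\alpha D_{t-2}).$$
The coefficients sum to $q$, so Lemma 3 applies. □

**Remark 2.** If the local results disagree, averaging two random ones makes progress. If they agree and the local runs made little progress, the new model is nearly fixed by most clients, so the stored updates are small. With $M=1$, the first alternative is unavailable.

## 5. Counterexamples

Here $\eta=L=1$ and $\gamma=0$. Call a loss *admissible* if it is 1-smooth, strongly convex and minimized at $0$. We use the following standard facts [15, Chapter 12]. For a proper closed convex function $G$, the map $\operatorname{prox}_G=(I+\partial G)^{-1}$ is nonexpansive. The Moreau envelope of $G$ is convex and 1-smooth, has the same minimizers, and has $\operatorname{prox}_G$ as its unit gradient step. It is strongly convex if $G$ is.

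### 5.1. Cyclic Selection

We first reduce the construction of a periodic orbit to plane geometry. For a path $z_0,\dots,z_K$ and $k\ge1$, write
$$d_k=d(z_k)=z_{k-1}-z_k,\qquad G(z_k)=\sum_{j>k}\|d_j\|^2,\qquad W=\sum_k(2k-1)\|d_k\|^2 .$$
The *vertices* of the path are $z_1,\dots,z_K$.

**Lemma 6.** *Let $a,b,v$ be consecutive corners of a regular $N$-gon in $\mathbb R^2$. Let $u\in\mathbb R^2$ and $y=b+\alpha(u-a)$. Take an "authorized" path from $y$ to $v$ and an "idle" path from $a$ to $u$, each with $K$ nonzero steps. Suppose that:*

*(i) on each path, $\langle d_k,d_j\rangle>\|d_j\|^2$ whenever $k<j$;*

*(ii) $G(z')>G(z)+\langle d(z),z'-z\rangle$ whenever $z,z'$ are vertices of different paths;*

*(iii) $W_{\rm auth}+\alpha W_{\rm idle}<\alpha(\|a-b\|^2-\|u-b\|^2)+\alpha^2\|u-a\|^2$.*

*Then there are $N+2$ admissible losses on $\mathbb R^3$ on which FedUMF with $M=1$ enters an orbit of period $N$. Two clients are used in the first two rounds, and the rest are selected cyclically.*

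**Proof.** *Strict inequalities.* Let $k<j$ on one path. By (i), the step lengths decrease, and
$$\langle d_j,z_k-z_j\rangle\le\sum_{m=k+1}^j\|d_m\|^2=G(z_k)-G(z_j)<\langle d_k,z_k-z_j\rangle .$$
Replace $G$ by $(1+\nu)G+\nu$, with $\nu>0$ small. Now $G>0$, and the inequality in (ii) holds for all pairs of different vertices.

*Lifting.* Center the polygon at the origin. On each path,
$$2\sum_z\big(G(z)-\langle d(z),z\rangle\big)=W-\|z_0\|^2+\|z_K\|^2+O(\nu).$$
By $\|v\|=\|b\|$, (6) and (iii), the authorized sum plus $\alpha$ times the idle sum is negative. We can therefore choose numbers
$$c(z)>G(z)-\langle d(z),z\rangle\qquad\text{with}\qquad\sum_{\rm auth}c(z)+\alpha\sum_{\rm idle}c(z)=0 .$$
For large $R$, give the paths the steps $\hat d(z)=(c(z)/R,\,d(z))\in\mathbb R^3$. Start the idle path at $(R,a)$, and call its endpoint $\hat u$. Start the authorized path at $(R,b)+\alpha(\hat u-(R,a))$. It ends exactly at $(R,v)$.

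The lifted vertices are $\hat z=(R+O(1/R),z)$. The inequalities between them change by $O(R^{-2})$ and stay strict. Add the origin as a further vertex, with $G=0$ and $\hat d=0$. The new inequalities are $G(z)>0$ and $G(z)<\langle\hat d(z),\hat z\rangle$. The latter holds because its right side is $c(z)+\langle d(z),z\rangle+O(R^{-2})$.

*The losses.* For small $\nu'>0$, define
$$\hat G(x)=\max_z\Big\{G(z)+\langle\hat d(z),x-\hat z\rangle+\tfrac{\nu'}2\|x-\hat z\|^2\Big\}.$$
Each piece is maximal at its own vertex, so $\hat d(z)\in\partial\hat G(\hat z)$. The Moreau envelope of $\hat G$ is thus admissible, and both lifted paths are local runs. A fusing client with this loss turns the consecutive models $(R,a),(R,b)$ into $(R,v)$. Its $N$ rotated copies carry the model around the polygon.

*Start-up.* Take $\theta_1=(R+A/R,a)$ and $\theta_2=(R,b)$, with a fixed $A>\langle b-a,b\rangle$. The matrix $B=\theta_2\theta_2^\top/\langle\theta_1,\theta_2\rangle$ has spectrum in $[0,1)$ and maps $\theta_1$ to $\theta_2$. The first client uses the loss $\frac12x^\top(I-B^{1/K})x$. The second uses the construction above with the idle path started at $\theta_1$, which changes the inequalities only by $O(R^{-2})$. Then $\theta_3=(R,v)$, and the orbit is entered. □

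**Theorem 3.** *FedUMF enters a nonconstant periodic orbit on some admissible losses in $\mathbb R^3$, under a selection that is cyclic after two rounds, in each of these cases:*

*(a) $K\ge1$ and $2/3<\alpha\le1$;*

*(b) $K\ge K_0(\epsilon)$ and $(\pi-1+\epsilon)/h_K\le\alpha\le\alpha_0(\epsilon)$, where $\epsilon>0$ is arbitrary and $\alpha_0(\epsilon)>0$.*

**Proof.** It suffices to treat $M=1$, since $M$ copies of a client can be selected together.

(a) Let $\varphi=\pi/N$ and $\varsigma>0$. Take
$$a=(-\cos\varphi,\sin\varphi),\quad b=0,\quad v=(\cos\varphi,\sin\varphi),\quad y=(1+\varsigma)v,\quad u=a+y/\alpha .$$
As $\varphi,\varsigma\to0$, $u$ tends to $(1/\alpha-1,0)$, which lies strictly between the limits of $a$ and $v$. Hence, for small $\varphi$ and $\varsigma$,
$$\langle a-u,v-u\rangle<0,\qquad\langle y-v,u-v\rangle<0 .$$
Use straight paths with strictly decreasing step lengths, all but the first very small. Then (i) holds. On a straight path with decreasing steps,
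$$G(z)+\langle d(z),z'-z\rangle\le\langle d(z),z'-z_K\rangle\qquad\text{for every }z'.\tag{11}$$
The right side is negative when $z'$ is near the endpoint of the other path, so (ii) holds. In the limit, (iii) becomes $1/\alpha<3-1/\alpha$, which is $\alpha>2/3$.

(b) *Geometry.* We follow the equality case of Lemma 4. Let $p:[0,P]\to\mathbb R^2$ run at unit speed from $b=(1,1-\pi/2)$ up to $(1,0)$, and then along the unit circle to $v=(\cos\psi,\sin\psi)$. Let $u=(0,\sigma)$. Let $a$ complete $b,v$ to an equilateral triangle on the side of the origin. Put $J=\|a-b\|^2-\|u-b\|^2$.

At $\psi=\pi/2$ and $\sigma=0$, we have $P=J=\pi-1$ and $a\approx(-0.860,-0.651)$, so $\langle a,p(r)\rangle<0$ along the curve. By continuity, we can fix $\psi<\pi/2$ and $\sigma>0$ such that, for all $r$,
$$P^2<(\pi-1+\tfrac\epsilon2)J,\qquad\langle a-u,p(r)-u\rangle<0,\qquad\langle p'(r),u-p(r)\rangle\ge\sigma\cos\psi .\tag{12}$$
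The last inequality follows directly on the segment and on the arc. Implied constants below depend only on this configuration, and $\alpha+1/h_K$ is taken small.

*The authorized path.* Put $\lambda_k=P/((2k-1)h_K)$ and $s_k=\lambda_1+\dots+\lambda_k$. Starting from $b$, make the moves $\lambda_kp'(s_k)$. The $k$th vertex is within $O(1/h_K)$ of $p(s_k)$. Apply the similarity that sends the endpoints to $y$ and $v$. It differs from the identity by $O(\alpha+1/h_K)$.

The angle $\phi$ between steps $k<j$ is at most $\psi$, and at most $s_j-s_k\le\frac P{2h_K}\ln(\lambda_k/\lambda_j)$. Once $2h_K>P\tan\psi$, we get
$$\cos\phi\ge e^{-\phi\tan\psi}>\lambda_j/\lambda_k ,$$
which is (i). Also $G(z)=O(\|d(z)\|/h_K)$. By (12), every authorized vertex therefore satisfies
$$G(z)+\langle d(z),u-z\rangle<0,\qquad\langle a-u,z-u\rangle<0 .\tag{13}$$
Finally, $W_{\rm auth}=(1+O(\alpha+1/h_K))P^2/h_K\le(1-\epsilon')\alpha J$ for some $\epsilon'=\epsilon'(\epsilon)>0$.

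*The idle path.* Fix $m$, independent of $K$, with $\|a-u\|^2/h_m<\epsilon'J$. Go straight from $a$ to $u$, with step lengths proportional to $1/(2k-1)$ for $k\le m$ and to $\nu/(2k-1)$ for $k>m$. Here $\nu>0$ is chosen last. Condition (i) holds. As $\nu\to0$, $W_{\rm idle}\to\|a-u\|^2/h_m$, which gives (iii).

It remains to check (ii). If $z$ is idle, it follows from (11) and the second inequality in (13). Now let $z$ be authorized. If $z'$ is one of the first $m-1$ idle vertices, then $G(z')$ is bounded below independently of $K$, while the right side of (ii) is $O(1/h_K)$. Every other idle vertex tends to $u$ as $\nu\to0$, so the first inequality in (13) applies. Lemma 6 with $N=3$ completes the proof. □

### 5.2. One Random Client per Round

Under random selection, a construction must handle every order of the clients. The next lemma shows that a local run can carry out two successive projections while making almost no progress toward the minimizer. We write $\Pi_A$ for the projection onto $A$.

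**Lemma 7.** *There is an absolute constant $C_1$ with the following property. Let $\zeta>0$ and $K\ge K_0(\zeta)$. Let $B\subset A\subset\mathbb R^m$ be nonempty closed convex sets, with $B$ compact. For all sufficiently large $R$, there is an admissible loss on $\mathbb R\times\mathbb R^m$ whose map $T$ is positively homogeneous and satisfies:*

*(a) if $|s-R|\le10$ and $\operatorname{dist}(x,B)\le10$, then*
$$\|T(s,x)-(s,\Pi_B\Pi_Ax)\|\le\zeta,\qquad\delta(s,x)\le C_1/\ln K;$$

*(b) if $w\in B$ and $\theta$ makes an acute angle with $(R,w)$, then $\angle(T\theta,(R,w))\le\angle(\theta,(R,w))$.*

**Proof.** Put $\Lambda=(\ln K)/200$ and $g(r)=(e^{\Lambda r}-1)^2$. Let $r_1,r_2$ be the distances to $A,B$, and define
$$G=G_1+G_2,\qquad G_1=K^{-1/5}g(r_1),\qquad G_2=K^{-3/5}g(r_2).$$
Then $G$ is $C^1$. Its square root is convex, being the Euclidean norm of two nonnegative convex functions. Let $z_0=x$ and $z_k=\operatorname{prox}_G(z_{k-1})$, so that $d_k=z_{k-1}-z_k=\nabla G(z_k)$.

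*Cost.* Since $B\subset A$, we have $\langle z-\Pi_Az,z-\Pi_Bz\rangle\ge0$, and so $\langle\nabla G_1,\nabla G_2\rangle\ge0$. Convexity of $r_j$ then gives
$$r_j(z_{k-1})-r_j(z_k)\ge\|\nabla G_j(z_k)\| .$$
Thus $r_j(z_k)\le10$ and $\sum_k\|\nabla G_j(z_k)\|\le10$. On $[0,10]$, we have $g\le g'/(2\Lambda)$ and $2\Lambda^2r\le g'(r)\le2\Lambda K^{1/10}$. For large $K$, therefore,
$$\sum_k\big(4G(z_k)+\|d_k\|^2\big)\le40/\Lambda+80\Lambda K^{-1/10}\le41/\Lambda .\tag{14}$$

*Endpoint.* Let $K_1=\lceil K^{2/5}\rceil$. Because $z_k=\operatorname{prox}_{G_1}(z_{k-1}-\nabla G_2(z_k))$, the point $z_{K_1}$ is within $2\Lambda K_1K^{-1/2}=o(1)$ of $\operatorname{prox}_{G_1}^{K_1}(x)$. The latter iterates move straight toward $\Pi_Ax$, dividing the distance by at least $1+2\Lambda^2K^{-1/5}$ per step. Hence $z_{K_1}=\Pi_Ax+o(1)$.

The iterates of $\operatorname{prox}_{G_2}$ from $\Pi_Ax$ likewise move straight toward $\Pi_B\Pi_Ax$, with factor $1+2\Lambda^2K^{-3/5}$. They stay in $A$, so they are also iterates of $\operatorname{prox}_G$. Nonexpansiveness gives $z_K=\Pi_B\Pi_Ax+o(1)$. These error bounds depend only on $K$, so they are at most $\zeta/2$ for $K\ge K_0(\zeta)$.

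*Lifting.* Put $\hat G(s,x)=(s/R)^2G(Rx/s)$ for $s>0$, $\hat G(0,0)=0$, and $\hat G=+\infty$ elsewhere. Its square root is the closed perspective of $\sqrt G$. So $\hat G$ is closed, convex and homogeneous of degree two.

Take as the loss $1-\nu$ times its Moreau envelope plus $\frac\nu2\|\cdot\|^2$, with $\nu=1/(KR^3)$. Then $T=(1-\nu)^KQ$, where $Q=\operatorname{prox}_{\hat G}^K$ is positively homogeneous.

As $R\to\infty$, $\nabla\hat G(s,x)\to(0,\nabla G(x))$ uniformly for bounded $s-R$ and $x$. By nonexpansiveness, the iterates $\hat z_k$ of $\operatorname{prox}_{\hat G}$ from $(s,x)$ equal $(s,z_k)+o(1)$. Euler's identity gives
$$\|\hat z_{k-1}\|^2-\|\hat z_k\|^2=4\hat G(\hat z_k)+\|\hat z_{k-1}-\hat z_k\|^2 .$$
The factor $(1-\nu)^K$ changes positions and squared norms by $o(1)$. With (14), this proves (a).

For (b), $Q$ is nonexpansive and fixes $\lambda(R,w)$ for all $\lambda\ge0$. Taking $\lambda=0$ gives $\|Q\theta\|\le\|\theta\|$. Letting $\lambda\to\infty$ gives $\langle Q\theta,(R,w)\rangle\ge\langle\theta,(R,w)\rangle$. □

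**Theorem 4.** *There is an absolute constant $C_0$ such that the following holds for $n\ge10^4$, $K\ge2$ and $C_0/\ln K\le\alpha\le1$. There are admissible losses on $\mathbb R^{2n+1}$ and a starting point for which FedUMF with uniform selection and $M=1$ satisfies*
$$\liminf_{t\to\infty}\frac1t\ln\|\theta_t-\theta^*\|>0\qquad\text{almost surely.}$$

**Proof.** *The clients.* Let $e_1,f_1,\dots,e_n,f_n$ be an orthonormal basis of $\mathbb R^{2n}$. Put $\xi=1/200$, $c_j=5f_j-e_j$, and
$$A_i=\{x:\langle x,e_j\rangle\le\langle x,f_j\rangle\ \ \forall j\ne i\},\qquad B_i=e_i+\xi\operatorname{conv}\{c_j:j\ne i\},\qquad\Phi_i=\Pi_{B_i}\Pi_{A_i}.$$
Then $B_i\subset A_i$, and $B_i$ lies within $5.1\xi$ of $e_i$. For distinct $i,j,k$ and $\alpha'\in[0,1]$, we claim that
$$\|x-e_j-\alpha'(e_i-e_k)\|\le0.1\quad\Longrightarrow\quad\Phi_ix=e_i+\xi c_j .\tag{15}$$
Indeed, $\Pi_{A_i}x$ is within $0.1$ of $p=\frac12(e_j+f_j)+\alpha'(e_i-e_k)$. For $l\ne i,j$, we have $\langle p-e_i,c_j-c_l\rangle\ge1$, and so
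$$\langle\Pi_{A_i}x-e_i-\xi c_j,\;c_j-c_l\rangle\ge1-0.1\sqrt{52}-26\xi>0 .$$
This is the optimality condition for the projection onto $B_i$.

Give client $i$ the loss of Lemma 7 for $(A_i,B_i)$. Use a small absolute constant $\zeta\le10^{-3}$ and a common large $R$. Enlarging $C_0$ ensures that $K\ge K_0(\zeta)$.

*An invariant.* Write $S_t=\{i_t\}$ and $i_0=1$. Start at $\theta_1=(R,w_1)$ with $w_1\in B_1$. We show by induction that there are $w_t\in B_{i_{t-1}}$ with
$$\angle(\theta_t,(R,w_t))\le\frac{2\zeta}R,\qquad\Big|\frac{\|\theta_t\|}{\|\theta_{t-1}\|}-1\Big|\le\frac\zeta R .\tag{16}$$
In round $t$, use homogeneity to rescale so that $\|\theta_t\|=R$. Write $i=i_t$, $u=u_i^{t-1}$, $y=y_i^t$, $\chi=\chi_i^t$ and $w_0=w_1$. Then $\theta_t$ and $\theta_{t-1}$ are within $4\zeta$ of $(R,w_t)$ and $(R,w_{t-1})$. By Lemma 7(a), $u$ is within $5\zeta$ of $(R,\Phi_iw_{t-1})$. Consequently $y$ is within $13\zeta$ of
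$$\big(R,\;w_t+\alpha\chi(\Phi_iw_{t-1}-w_{t-1})\big),$$
and Lemma 7(a) also applies to $y$.

If $i_t\ne i_{t-1}$, let $w_{t+1}$ be $\Phi_i$ applied to the last $2n$ coordinates of $y$. If $i_t=i_{t-1}$, let $w_{t+1}=w_t$. The angle bound follows from Lemma 7(a) in the first case and from Lemma 7(b) in the second. By (6), the increment $I_t=\|\theta_{t+1}\|^2-R^2$ equals
$$I_t=\chi\Big[\alpha\big(\|\theta_t-\theta_{t-1}\|^2-\|u-\theta_t\|^2-\delta_i(\theta_{t-1})\big)+\alpha^2\|u-\theta_{t-1}\|^2\Big]-\delta_i(y).\tag{17}$$
It is bounded by an absolute constant. The ratio of norms is therefore $1+O(R^{-2})$, which completes the induction.

*Growth.* In every round, $I_t\ge-3\alpha-2C_1/\ln K$. Call round $t\ge4$ *good* if $i=i_t$, $j=i_{t-1}$, $k=i_{t-2}$ and $i_{t-3}$ are distinct.

Since $15.3\xi+13\zeta<0.1$, (15) applies in the round before a good round and gives $w_t=e_j+\xi c_k$. It also gives $\Phi_iw_{t-1}=e_i+\xi c_k$, so $\|\Phi_iw_{t-1}-w_t\|^2=2$. On the other hand, $w_{t-1}-w_t$ has $e_k$-coordinate $1+\xi$ and $e_j$-coordinate at most $-1$. Its squared norm is thus at least $2+2\xi$. For small $\zeta$, (17) yields
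$$I_t\ge\tfrac32\alpha\xi-2C_1/\ln K\qquad\text{in every good round.}$$
Apply the strong law of large numbers to each residue class of $t$ modulo four. The other rounds have limiting frequency at most $6/n$ almost surely. Hence, if $C_0\ge3C_1/\xi$,
$$\liminf_{\tau\to\infty}\frac1\tau\sum_{t\le\tau}I_t\ge\alpha\xi-\frac{2C_1}{\ln K}\ge\frac{C_1}{\ln K}.$$
Finally, $\ln(\|\theta_{t+1}\|^2/\|\theta_t\|^2)=I_t/R^2+O(R^{-4})$. The claim follows for large $R$. □

**Corollary 1.** *Fix $\epsilon>0$. For all sufficiently large $K$ and every $M$, under arbitrary selection, a coefficient $\alpha\in(0,1]$ is*
$$\text{safe if }\ \alpha\le\frac{2\pi-2-\epsilon}{\ln K},\qquad\text{unsafe if }\ \alpha\ge\frac{2\pi-2+\epsilon}{\ln K}.$$

**Proof.** Recall that $h_K=\frac12\ln K+O(1)$. Safety follows from Theorem 1(b). Theorem 3(b) gives the unsafe range up to a constant $\alpha_0$. Once $C_0/\ln K\le\alpha_0$, the rest follows by taking one divergent selection sequence from Theorem 4 and using $M$ copies of each client. □

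**Remark 3.** These examples do not contradict the theorems of [2], which combine $K=1$, random selection and small step sizes. Theorems 3(b) and 4 are worst-case asymptotic statements and need very large $K$. Theorem 3(a) holds for every $K$.

## 6. Conclusions

The amount of an unauthorized update that can safely be fused depends on how clients are selected. It is $(2\pi-2+o(1))/\ln K$ under arbitrary selection, $\Theta(1/\ln K)$ with one uniformly random client, and at least $1/16$ with two or more. Under the conditions of Theorems 1 and 2, FedUMF can use step size $1/L$ and keeps the speedup from local steps.

We have not determined the exact constants under uniform selection. In particular, it remains open whether $\alpha=1$ is safe for all $K$ when $M$ is large. Our convergence theorems also assume exact local gradients.

## References

1. McMahan, B.; Moore, E.; Ramage, D.; Hampson, S.; Agüera y Arcas, B. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
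2. Li, B.; Chen, S.; Yu, K. Model fusion from unauthorized clients in federated learning. *Mathematics* **2022**, *10*, 3751.
3. Karimireddy, S.P.; Kale, S.; Mohri, M.; Reddi, S.; Stich, S.; Suresh, A.T. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.
4. Jhunjhunwala, D.; Sharma, P.; Nagarkatti, A.; Joshi, G. FedVARP: Tackling the variance due to partial client participation in federated learning. arXiv:2207.14130.
5. Rodio, A.; Neglia, G. FedStale: Leveraging stale client updates in federated learning. arXiv:2405.04171.
6. Khaled, A.; Kale, S.; Douillard, A.; Jin, C.; Fergus, R.; Zaheer, M. Understanding outer optimizers in local SGD: Learning rates, momentum, and acceleration. arXiv:2509.10439.
7. Sharma, N.; Gomezjurado Gonzalez, L.; Talluri, G.; Chandar, S.; Naganuma, H. Understanding stability of outer Nesterov momentum on stochastic pseudo-gradients. arXiv:2610.22623.
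8. Qin, T.; Etesami, S.R.; Uribe, C.A. Faster convergence of local SGD for over-parameterized models. arXiv:2201.12719.
9. Brezis, H. *Opérateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert*; North-Holland, 1973.
10. Teboulle, M.; Vaisbourd, Y. An elementary approach to tight worst case complexity analysis of gradient based methods. *Math. Program.* **2023**, *201*, 63–96.
11. Gupta, C.; Balakrishnan, S.; Ramdas, A. Path length bounds for gradient descent and flow. arXiv:1908.01089.
12. Taylor, A.B.; Hendrickx, J.M.; Glineur, F. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* **2017**, *161*, 307–345.
13. Goujaud, B.; Taylor, A.; Dieuleveut, A. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.
14. Nesterov, Y. *Introductory Lectures on Convex Optimization*; Kluwer, 2004.
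15. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer, 2017.
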